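# What Latent Noise Damps: Lyapunov Sum Rules for Variational Markov Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational latent Markov operators are trained on Gaussian perturbations of encoded states and deployed without noise, in the expectation that the perturbations have weakened the local expansion of the learned transition. We ask which directions are weakened, and by how much. We study the population-optimal transition at small noise, for possibly fractal ergodic measures of $C^1$ dynamics on a Hilbert space. Its Jacobian is asymptotically the true Jacobian preceded by a positive operator. The gains $g_j$ of this operator along the Lyapunov directions sum to the information dimension. Moreover, $\sum g_j\chi_j^+$ dominates both the entropy and $\sum g_j\chi_j^-$, where the $\chi_j$ are the Lyapunov exponents. Under Pesin's formula, the deterministic rollout therefore damps no unstable direction. Under the Kaplan–Yorke formula, with dimension $p+\gamma$ and a simple borderline exponent, the mean Jacobian keeps the first $p$ exponents, shifts the next by exactly $\log\gamma$, and sends all others to $-\infty$. Without these hypotheses, the mean Jacobian can be arbitrarily unstable.

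## 1 Introduction

Autoregressive PDE surrogates amplify their own errors through the Jacobian of the learned one-step map. Liao, Guilleminot and Tarokh (2026) introduce the Variational Autoencoding Markov Operator (VAMO), whose latent transition is trained on noisy encodings and then iterated deterministically. Their rollout bound grows with powers of the Lipschitz constant of this transition. They argue informally that variational training reduces the expansion met along a rollout, and their sensitivity bounds treat the learned Jacobian as an unknown.

For a fixed encoder, however, their dynamic KL term has an explicit minimizer. It is therefore meaningful to ask: **what does the optimal latent transition do to the Lyapunov spectrum of the true dynamics?**

If the data filled a smooth manifold, one would expect the transition to project onto its tangent space and then apply the flow. Attractors of dissipative PDEs are in general fractal and have no such tangent space. The deployed rollout also feeds the transition noise-free inputs, which in function space form a null set for the training distribution. We address both difficulties. Our contributions are:

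- *Sum rules.* The gains of the optimal transition along the Lyapunov directions obey one identity and two inequalities. These put weights into Ruelle's entropy inequality and the Kaplan–Yorke dimension bound, at $C^1$ regularity and without domination.
- *Rollout analysis.* Directions that are fully kept or fully removed at noisy inputs remain so along the deterministic rollout. Under Pesin's formula, every unstable direction is kept.
- *The learned spectrum.* Under the Kaplan–Yorke formula with a simple borderline exponent, we compute the mean Jacobian and its exponents exactly. The exponents do not depend on the encoder or the noise covariance. An example shows that this independence fails in general.

### 1.1 Related Work

**Lyapunov exponents from data.** The expectation that data reveal only exponents in whose directions the attractor has thickness goes back to Eckmann and Ruelle (1985). Berry and Das (2023) study the additional exponents of learned maps that extend the true dynamics exactly. Pathak et al. (2017) observed in reservoir computers that training noise leaves positive exponents nearly intact and depresses negative ones. Wikner et al. (2024) and Dai et al. (2026) examine noise injection and off-attractor behavior in emulators. We know of no earlier theorem identifying the spectrum of an optimal noise-trained predictor on a fractal attractor.

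**Denoisers and dimension.** The small-noise geometry of denoisers has been analyzed for smooth densities and submanifolds (Alain and Bengio, 2014; Stanczuk et al., 2024; Leung et al., 2025). For singular laws, Wu and Verdú (2011) relate the normalized estimation error to information dimension. Our identity for the total gain is essentially their relation. The new content is how that total is distributed among the Lyapunov directions.

**Entropy, dimension and exponents.** The unweighted inequalities are due to Ruelle (1978) and Ledrappier (1981), with infinite-dimensional versions by Thieullen (1987). For $C^2$ diffeomorphisms, Ledrappier and Young (1985) prove identities weighted by partial dimensions, and these guided our statement. Recent $C^1$ versions assume a dominated splitting (Gan, Tong and Yang, 2025; Tong, 2026). Our weights are different and our relations are inequalities, but they require no invariant manifolds. Averaging over logarithmic scales follows the spirit of Hochman and Shmerkin (2012).

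### 1.2 Roadmap

§2 defines the optimal transition and the Lyapunov directions. §3 states the results, and §4 discusses their scope. Appendix A collects known facts on Gaussian channels. Appendix B contains the proofs.

**Notation.** We write $J_F$ for a Fréchet derivative, $\|\cdot\|$ for the operator norm, and $a^\pm=\max(\pm a,0)$. Mutual information and Shannon entropy are $\mathsf I$ and $\mathsf H$, in nats.

## 2 Problem Setting and Preliminaries

### 2.1 The Optimal Latent Transition

Let $K$ be a positive-definite trace-class covariance on the latent Hilbert space, with Cameron–Martin space $(\mathcal H,|\cdot|)$. Finite dimension is allowed. For $\xi\sim\mathsf N(0,K)$ and $v\in\mathcal H$, the pairing $\langle\xi,v\rangle$ is the Paley–Wiener integral. A physical state $\mathbf U$ is encoded as
$$Z=X+\varepsilon\xi,\qquad X=m(\mathbf U)\in\mathcal H .$$
Let $\mu$ be the law of $X$, and let $S$ be the true flow map in latent coordinates.

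**Assumption 1 (Stationary data).** The support $\mathcal A$ of $\mu$ is compact and has finite upper box dimension $d_{\mathcal A}$. The map $S$ is $C^1$ near $\mathcal A$, has compact derivative, and restricts to a bijection of $\mathcal A$. The measure $\mu$ is invariant and ergodic, and its information dimension exists:
$$D=\lim_{r\to0}\frac{\int\log\mu(\mathbb B(x,r))\,d\mu(x)}{\log r}.$$

We keep this assumption throughout. Suppose the physical flow map has these properties, and $m$ is $C^1$ into $\mathcal H$ with a $C^1$ left inverse (the decoder). Composing decoder, flow and encoder then gives such an $S$, with the same exponents, dimension and entropy. For two-dimensional Navier–Stokes with steady smooth forcing, every ergodic measure on the global attractor meets all the conditions except possibly the existence of $D$ (Temam, 1997).

For the transition kernel $\mathsf N(T(Z),\varepsilon^2K)$, the dynamic KL term equals $\mathbb E|S(X)-T(Z)|^2/(2\varepsilon^2)$. Its minimizer is
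$$T_\varepsilon(z)=\int S\,d\pi_z,\qquad \pi_z(dv)\propto\exp\!\Big(\frac{\langle z,v\rangle-|v|^2/2}{\varepsilon^2}\Big)\mu(dv).\tag{1}$$
This is also the mean of the optimal unrestricted kernel $\Pi_\phi$ of Liao et al. At noise-free inputs $z\in\mathcal H$ we always use Bayes' formula (1). Differentiation along $\mathcal H$ gives
$$J_{T_\varepsilon}(z)=\varepsilon^{-2}\operatorname{Cov}_{v\sim\pi_z}(S(v),v).$$
The Jacobian of the denoiser $z\mapsto\int v\,d\pi_z$ is the positive operator
$$N_\varepsilon(z)=\varepsilon^{-2}\operatorname{Cov}(\pi_z).$$

### 2.2 Lyapunov Directions

Put $A_n(x)=J_{S^n}(S^{-n}x)$. We apply the multiplicative ergodic theorem of Ruelle (1982) to the adjoint cocycle; see also González-Tokman and Quas (2015). It gives the following for almost every $x$.

The operators $(A_nA_n^*)^{1/2n}$ converge in norm to a compact operator $\Theta(x)$. Its distinct nonzero eigenvalues $e^{\chi_1}>e^{\chi_2}>\cdots$ and their multiplicities $d_j$ are constant. Let $P_j(x)$ be the orthogonal eigenprojections, and let $V_j(x)$ be the range of $\bar P_j=P_1+\dots+P_j$. Then $J_S(x)V_j(x)=V_j(Sx)$, and the cocycle induced on $V_j/V_{j-1}$ has the single exponent $\chi_j$.

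We write $\lambda_1\ge\lambda_2\ge\cdots$ for the exponents repeated with multiplicity, and $h_\mu$ for the Kolmogorov–Sinai entropy. The Kaplan–Yorke dimension (Frederickson et al., 1983) is
$$D_{\rm KY}=\max\Big\{0\le s\le\textstyle\sum_jd_j:\ \sum_jw_j(s)\chi_j\ge0\Big\},\qquad w_j(s)=\min\Big\{d_j,\big(s-\textstyle\sum_{i<j}d_i\big)^+\Big\}.$$

### 2.3 Small-Noise Limits

On fractals, normalized errors can oscillate in $\log\varepsilon$ (Wu and Verdú, 2011). We therefore set $\varepsilon=e^{-t}$, with $t$ uniform on $[0,\tau]$ and independent of $(X,\xi)$. We write $\mathbb E_\tau$ and $\mathbb P_\tau$ for the joint expectation and probability. Unless stated otherwise, limits and the symbols $o_P,O_P$ refer to $\tau\to\infty$.

The *gain* along the $j$th Lyapunov space is
$$g_j(\tau)=\mathbb E_\tau\operatorname{Tr}\big(P_j(X)N_\varepsilon(Z)\big).$$
A *gain spectrum* $(g_j)$ is a coordinatewise limit along some sequence $\tau\to\infty$. A field $\bar J$ is the *mean Jacobian* if
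$$\mathbb E_\tau\big[1_B(X)J_{T_\varepsilon}(Z)\big]\to\int_B\bar J\,d\mu\quad\text{for every Borel set }B.$$

## 3 Lyapunov Structure of the Optimal Transition

### 3.1 Sum Rules

We begin with constraints that need nothing beyond Assumption 1.

**Theorem 1 (Factorization and sum rules).**

(a) $\mathbb E_\tau\|J_{T_\varepsilon}(Z)-J_S(X)N_\varepsilon(Z)\|\to0$.

(b) Gain spectra exist, and each satisfies $0\le g_j\le d_j$ and
$$\sum_jg_j=D,\qquad \sum_jg_j\chi_j^-\le\sum_jg_j\chi_j^+,\qquad h_\mu\le\sum_jg_j\chi_j^+ .\tag{2}$$

**Remark (Interpretation).** The identity gives the transition a total gain of $D$, however large the latent space is. The first inequality keeps this gain away from strongly dissipative directions: if $\chi_{r+1}<0$, then
$$\sum_{j>r}g_j\le\frac{\sum_jd_j\chi_j^+}{|\chi_{r+1}|}.$$
The second limits the damping of expanding directions. Maximizing over the admissible $g_j$ recovers $D\le D_{\rm KY}$ and Ruelle's inequality.

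### 3.2 Deterministic Mean Rollout

We next switch the noise off. Let $X_k=S^kX$, $\widehat Z_k=T_\varepsilon^k(X)$ and $N_k=N_\varepsilon(\widehat Z_k)$.

**Theorem 2 (Tangent map of the rollout).** Fix $n$. For $k<n$ we have $\|N_k\|=O_P(1)$, and
$$J_{T_\varepsilon^n}(X)=J_S(X_{n-1})N_{n-1}\cdots J_S(X_0)N_0+o_P(1).$$

(a) If $g_j(\tau)\to d_j$, then $(N_k-\mathrm{Id})P_j(X_k)=o_P(1)$.

(b) If $\sum_{i\le j}g_i(\tau)\to D$, then $N_k(\mathrm{Id}-\bar P_j(X_k))=o_P(1)$.

With $(N_\varepsilon(Z),X)$ in place of $(N_k,X_k)$, both conclusions hold in $L^1(\mathbb P_\tau)$.

**Corollary 3 (Unstable directions are not damped).** Suppose Pesin's formula $h_\mu=\sum_jd_j\chi_j^+$ holds, and let $P^u=\sum_{\chi_j>0}P_j$. Then for every $n$,
$$\big(J_{T_\varepsilon^n}(X)-J_{S^n}(X)\big)P^u(X)=o_P(1).$$

Pesin's formula holds for SRB measures of $C^2$ diffeomorphisms (Ledrappier and Young, 1985). For such data, the optimal rollout amplifies unstable perturbations exactly as the physics does.

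### 3.3 Truncation at the Kaplan–Yorke Dimension

When the dimension bound is attained, the sum rules have only one solution.

**Theorem 4 (The learned spectrum).** The equality $D=D_{\rm KY}$ holds if and only if $g_j(\tau)\to w_j(D_{\rm KY})$ for every $j$.

Suppose it holds, that $D=p+\gamma$ with $p$ an integer and $0<\gamma\le1$, and that $\lambda_{p+1}=\chi_r$ is simple. Put $P_\bullet=\bar P_{r-1}$ and $P_\circ=P_r$.

(a) Along the deterministic rollout, $N_k=P_\bullet(X_k)+\zeta_kP_\circ(X_k)+o_P(1)$, with nonnegative scalars $\zeta_k=O_P(1)$.

(b) The mean Jacobian exists and equals $\bar J=J_S\,(P_\bullet+\gamma P_\circ)$. Its Lyapunov exponents over $(S,\mu)$ are
$$\lambda_1,\ \dots,\ \lambda_p,\quad \lambda_{p+1}+\log\gamma,\quad-\infty,\ -\infty,\ \dots\tag{3}$$

(c) Let $Z_k=X_k+\varepsilon\xi_k$ with independent noises, and let
$$\widehat\Lambda_q(\varepsilon)=\inf_n\tfrac1n\,\mathbb E\log\big\|\wedge^q\big(J_{T_\varepsilon}(Z_{n-1})\cdots J_{T_\varepsilon}(Z_0)\big)\big\|$$
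be the sum of the top $q$ exponents of the actual Jacobian products. Then
$$\limsup\mathbb E_\tau\widehat\Lambda_{p+1}\le\lambda_1+\dots+\lambda_{p+1}+\log\gamma,\qquad \mathbb E_\tau\widehat\Lambda_{p+2}\to-\infty .$$

**Remark (A bias that survives vanishing noise).** The damping in (3) does not depend on $m$ or $K$, and it does not fade as $\varepsilon\to0$. Part (c) shows that the bias is present at infinite horizon, without averaging the Jacobians.

The hypotheses hold for every ergodic SRB measure with $\lambda_1>0$ on a compact attractor of an area-contracting $C^2$ planar diffeomorphism, since then $D=1+\lambda_1/|\lambda_2|$ (Young, 1982). This includes the Hénon attractors of Benedicks and Young (1993). There the exponents of the mean Jacobian are
$$\lambda_1\quad\text{and}\quad\lambda_2+\log\frac{\lambda_1}{|\lambda_2|}.$$

In view of (3), one might expect noise always to lower the exponents of the mean Jacobian. This is false.

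**Proposition 5 (Encoder-induced instability).** There is a system on $\mathbb R^4$ satisfying Assumption 1, with exponents $\pm\log5$, that has the following property. For every $M$, some invertible linear encoder with $K=\mathrm{Id}$ has a constant mean Jacobian whose top exponent exceeds $M$. The growth occurs inside the stable plane of the true dynamics.

## 4 Conclusion and Outlook

At small noise, the optimal variational transition filters perturbations before applying the true dynamics. The filter has total gain $D$, and entropy and dissipation constrain where that gain can lie. Under Pesin's formula, it leaves the physical instabilities intact. Under the Kaplan–Yorke formula, it removes every Lyapunov space beyond the borderline one.

**Limitations.** The results concern the population optimum for a fixed encoder, stationary data and state-independent covariance, averaged over small noise levels. The Pesin and Kaplan–Yorke formulas are hypotheses wherever they are used. The statements on the deterministic rollout have a fixed horizon and do not identify the law of $\zeta_k$. The exact spectrum (3) and Proposition 5 concern the mean Jacobian. For infinite products of the actual Jacobians we prove only the upper bounds in Theorem 4(c).

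**Future directions.** It remains to find matching lower bounds in Theorem 4(c), and to extend Theorem 2 to horizons of order $\log(1/\varepsilon)$.

## References

- Alain, G. and Bengio, Y. (2014). What regularized auto-encoders learn from the data-generating distribution. *JMLR* 15.
- Benedicks, M. and Young, L.-S. (1993). Sinai–Bowen–Ruelle measures for certain Hénon maps. *Invent. Math.* 112.
- Berry, T. and Das, S. (2023). Learning theory for dynamical systems. arXiv:2208.05349.
- Dai, Y. et al. (2026). Staying on the attractor. arXiv:2609.32864.
- Eckmann, J.-P. and Ruelle, D. (1985). Ergodic theory of chaos and strange attractors. *Rev. Mod. Phys.* 57.
- Frederickson, P., Kaplan, J., Yorke, E. and Yorke, J. (1983). The Liapunov dimension of strange attractors. *J. Differential Equations* 49.
- Gan, S., Tong, Y. and Yang, J. (2025). Ledrappier–Young entropy formula for $C^1$ diffeomorphisms with dominated splitting, Part 1. arXiv:2509.16981.
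- González-Tokman, C. and Quas, A. (2015). A concise proof of the multiplicative ergodic theorem on Banach spaces. *J. Mod. Dyn.* 9.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25.
- Hochman, M. and Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. *Ann. Math.* 175.
- Ledrappier, F. (1981). Some relations between dimension and Lyapounov exponents. *Comm. Math. Phys.* 81.
- Ledrappier, F. and Young, L.-S. (1985). The metric entropy of diffeomorphisms I, II. *Ann. Math.* 122.
- Leung, K. K., Hosseinzadeh, R. and Loaiza-Ganem, G. (2025). On convolutions, intrinsic dimension, and diffusion models. *TMLR*.
- Liao, J., Guilleminot, J. and Tarokh, V. (2026). Stable by construction: variational latent Markov operators for long-horizon PDE prediction. arXiv:2609.16621.
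- Palomar, D. and Verdú, S. (2006). Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* 52.
- Pathak, J. et al. (2017). Using machine learning to replicate chaotic attractors and calculate Lyapunov exponents from data. *Chaos* 27.
- Payaró, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* 55.
- Ruelle, D. (1978). An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* 9.
- Ruelle, D. (1982). Characteristic exponents and invariant manifolds in Hilbert space. *Ann. Math.* 115.
- Stanczuk, J. et al. (2024). Diffusion models encode the intrinsic dimension of data manifolds. *ICML*.
- Temam, R. (1997). *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*. Springer.
- Thieullen, P. (1987). Fibrés dynamiques asymptotiquement compacts. *Ann. Inst. H. Poincaré C* 4.
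- Tong, Y. (2026). Ledrappier–Young entropy formula for $C^1$ diffeomorphisms with dominated splitting, Part 3. arXiv:2610.31086.
- Wikner, A. et al. (2024). Stabilizing machine learning prediction of dynamics. *Neural Networks* 170.
- Wu, Y. and Verdú, S. (2011). MMSE dimension. *IEEE Trans. Inf. Theory* 57.
- Young, L.-S. (1982). Dimension, entropy and Lyapunov exponents. *Ergodic Theory Dynam. Systems* 2.
- Zakai, M. (2005). On mutual information, likelihood ratios, and estimation error for the additive Gaussian channel. *IEEE Trans. Inf. Theory* 51.

## Appendix A. Gaussian Channels

For a bounded $\mathcal H$-valued random element $V$, let $[V]$ denote $V$ plus a fresh independent copy of $\xi$. Put $\operatorname{mmse}(V|G)=\mathbb E|V-\mathbb E[V|G]|^2$. We use four known facts.

**(G1)** (Guo, Shamai and Verdú, 2005; Zakai, 2005.) For any side information $G$,
$$\mathsf I(V;[e^tV]\mid G)=\int_{-\infty}^te^{2s}\operatorname{mmse}(V\mid[e^sV],G)\,ds .$$
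In particular, $\mathsf I(V;[V]\mid G)\le\frac12\operatorname{mmse}(V|G)$.

**(G2)** If $\|C\|\le1$, then $[CV]$ can be simulated from $[V]$, by applying $C$ and adding independent Gaussian noise.

**(G3)** (Haussler and Opper, 1997.) If $V$ has law $\nu$, then
$$-\int\log\int e^{-|x-v|^2/8}\,d\nu(v)\,d\nu(x)\le\mathsf I(V;[V])\le-\int\log\int e^{-|x-v|^2/2}\,d\nu(v)\,d\nu(x).$$

**(G4)** (Payaró and Palomar, 2009.) For $N^{(t)}=e^{2t}\operatorname{Cov}(V\mid[e^tV])$ and a unit vector $u$,
$$\tfrac{d}{dt}\,\mathbb E\langle N^{(t)}u,u\rangle=2\,\mathbb E\langle N^{(t)}u,u\rangle-2\,\mathbb E|N^{(t)}u|^2 .$$
The integrated identity passes from finite dimension to $\mathcal H$ by martingale convergence. Also $\mathbb E\langle N^{(t)}u,u\rangle\le1$, by using the observation itself as an estimator.

An $L$-Lipschitz map $\Psi$ multiplies every conditional variance by at most $L^2$. The chain rule and (G1) therefore give
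$$\mathsf I(V;[e^t\Psi(V)])\le\mathsf I(V;[e^tV])+\tfrac12L^2e^{2t}\operatorname{mmse}(V\mid[e^tV]).\tag{4}$$

## Appendix B. Proofs and Auxiliary Results

### B.1 Localization

Write $\mathsf I_t=\mathsf I(X;[e^tX])$, and write $\mathsf I_t^B$ for the same quantity under $\mu(\cdot|B)$. For a finite Borel partition $\mathcal P$, let $\mathcal P(X)$ be the cell containing $X$. Define the normalized errors
$$R_t=e^t(X-\mathbb E[X|Z]),\qquad R_t^{\mathcal P}=e^t(X-\mathbb E[X|Z,\mathcal P(X)]).$$
We drop the subscript under $\mathbb E_\tau$. A *field* is a bounded Borel map $F$ from $\mathcal A$ into the separable space of operators of the form scalar plus compact. Every field is an $L^1(\mu)$ limit of simple fields. Put
$$\mathcal Q_\tau(F)=\mathbb E_\tau\langle F(X)R,R\rangle .$$

**Lemma 6 (Localization).**

(a) $\mathsf I_t=Dt+o(t)$, and $\mathbb E_\tau|R|^2\to D$.

(b) $\mathsf H(\mathcal P(X)|Z)\to0$ as $t\to\infty$, and $\mathbb E_\tau|R-R^{\mathcal P}|^2=\mathbb E_\tau|R|^2-\mathbb E_\tau|R^{\mathcal P}|^2\to0$.

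(c) $\mathcal Q_\tau(1_B\mathrm{Id})=\mu(B)\mathsf I_\tau^B/\tau+o(1)$, and $\limsup|\mathcal Q_\tau(F)|\le d_{\mathcal A}\int\|F\|\,d\mu$.

(d) If $0\le q(t)\le\mathbb E|R_t|^2$, then $\int_0^\tau(q(t+s)-q(t))\,dt=o(\tau)$, uniformly in $q$ and in bounded $s$.

*Proof.* Let $\mathcal N(r)$ be the number of balls of radius $r/2$ needed to cover $\mathcal A$. Every probability measure $\nu$ on $\mathcal A$ satisfies
$$\int\nu(\mathbb B(x,r))^{-1}\,d\nu(x)\le\mathcal N(r).\tag{5}$$

(a) The upper bound in (G3) gives $\mathsf I_t\le\frac12-\int\log\mu(\mathbb B(x,e^{-t}))\,d\mu$. For the lower bound, take $r=e^{-(1-\delta)t}$ and $\theta=\exp(-e^{2\delta t}/8)$. Then
$$\mathsf I_t\ge-\int\log\big(\mu(\mathbb B(x,r))+\theta\big)\,d\mu\ge-\int\log\mu(\mathbb B(x,r))\,d\mu-\theta\mathcal N(r).$$
Since $\theta\mathcal N(r)\to0$ and $\delta>0$ is arbitrary, the first claim follows. By (G1), $\mathbb E_\tau|R|^2=(\mathsf I_\tau-\mathsf I_0)/\tau$.

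(b) Realize the observations as $X+e^{-2t}W_{e^{2t}}$ for a Wiener process $W$. The current observation is sufficient for the earlier ones, and the whole path determines $X$. Martingale convergence gives the first claim. The equality is Pythagoras' theorem. By (G1) and the chain rule,
$$\int_{-\infty}^\tau\big(\mathbb E|R_t|^2-\mathbb E|R_t^{\mathcal P}|^2\big)\,dt=\mathsf I(\mathcal P(X);[e^\tau X])\le\mathsf H(\mathcal P(X)).$$

(c) The first claim follows from (b) with $\mathcal P=\{B,B^c\}$ and (G1). By (G3), Jensen's inequality and (5), $\mathsf I_\tau^B\le\frac12+\log\mathcal N(e^{-\tau})$. This proves the second claim for $F=1_B\mathrm{Id}$. In general, approximate $\|F\|$ uniformly by simple functions.

(d) For $|s|\le c$, the integral is bounded in absolute value by $\mathsf I_c+\mathsf I_{\tau+c}-\mathsf I_{\tau-c}=o(\tau)$. ∎

### B.2 Information Inequalities

The next lemma is the core of the argument. Its error term $2D$ does not depend on $n$, so it disappears after division by $n$.

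**Lemma 7 (Finite-time sum rules).** Let $M_n=(A_nA_n^*)^{1/2}$. For every $n\ge1$ and $\delta>0$,
$$\liminf\mathcal Q_\tau\big(\log\max(M_n,\delta)\big)\ge-2D,\qquad\liminf\mathcal Q_\tau(\log^+M_n)\ge nh_\mu-2D .$$

*Proof.* Let $f=S^n$ and fix $0<\eta\le\min(1,\delta)$. By compactness, there is a finite partition $\mathcal P$ of $\mathcal A$, with points $x_B\in B$ and operators $A_B=A_n(x_B)$, such that:

- $\|A_n-A_B\|\le\eta$ on $B$;
- $f-A_B$ is $\eta$-Lipschitz on $\mathcal A\cap f^{-1}B$.

Put $M_B=(A_BA_B^*)^{1/2}$, $X^+=f(X)$ and $B=\mathcal P(X^+)$. Define
$$R_t^+=e^t\big(X^+-\mathbb E[X^+\mid[e^tX^+],B]\big),\qquad R_t^-=e^t\big(X-\mathbb E[X\mid[e^tX],B]\big).$$
By invariance, $(X^+,R_t^+)$ has the law of $(X,R_t^{\mathcal P})$. Moreover, $\mathbb E|R_t^\pm|^2\le\mathbb E|R_t|^2$.

*Step I: Undoing the stretching adds little information.* Let $a_B=-\log\max(M_B,\delta)$. Since $\|e^{a_B}A_B\|\le1$ and $\eta\|e^{a_B}\|\le1$, the map $e^{a_B}f$ is $2$-Lipschitz on $\mathcal A\cap f^{-1}B$. Applying (4) on each cell gives
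$$\mathsf I(X^+;[e^{t+a_B}X^+]\mid B)\le\mathsf I(X;[e^tX]\mid B)+2\,\mathbb E|R_t|^2 .$$
By invariance and Lemma 6(b), both $\mathsf I(X;[e^tX]\mid B)$ and $\mathsf I(X^+;[e^tX^+]\mid B)$ equal $\mathsf I_t-\mathsf H(B)+o(1)$ as $t\to\infty$. Hence
$$\mathsf I(X^+;[e^{t+a_B}X^+]\mid B)-\mathsf I(X^+;[e^tX^+]\mid B)\le2\,\mathbb E|R_t|^2+o(1).\tag{6}$$

*Step II: The added information dominates the weighted gains.* Choose $c\ge\max_B\|a_B\|$, and for $s\in[-c,c]$ put
$$\varphi(s)=\mathsf I\big(X^+;[e^{t+\min(a_B,s)}X^+]\mid B\big),\qquad E_s=1(a_B>s).$$
Each $a_B$ has finite spectrum because $M_B$ is compact. Between consecutive eigenvalues, the observation consists of $[e^{t+s}E_sX^+]$ and a part that does not depend on $s$. By (G1) and then (G2),
$$\varphi'(s)=e^{2(t+s)}\operatorname{mmse}\big(E_sX^+\mid[e^{t+\min(a_B,s)}X^+],B\big)\ge\mathbb E|E_sR^+_{t+s}|^2 .$$
Also, by (G1), $\mathsf I(X^+;[e^tX^+]\mid B)-\varphi(-c)=\int_{-c}^0\mathbb E|R^+_{t+s}|^2\,ds$. The left side of (6) is therefore at least
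$$\int_{-c}^c\mathbb E|E_sR^+_{t+s}|^2\,ds-\int_{-c}^0\mathbb E|R^+_{t+s}|^2\,ds .$$
Average over $t\in[0,\tau]$ and remove the shifts by Lemma 6(d). Since $\int_{-c}^cE_s\,ds=a_B+c\,\mathrm{Id}$, Lemma 6(a,b) gives
$$\limsup\mathcal Q_\tau(a_{\mathcal P(\cdot)})\le2D.$$
As $\eta\to0$, the field $a_{\mathcal P(\cdot)}$ converges uniformly to $-\log\max(M_n,\delta)$. This proves the first inequality.

*Step III: A new observation carries at least the entropy.* Let $Y_k=[e^tf^kX]$. These observations are conditionally independent given $X$. By stationarity,
$$\mathsf I(X;Y_k\mid Y_0,\dots,Y_{k-1})\le\mathsf I(X;Y_k\mid Y_{k-1})=\mathsf I(X;Y_1\mid Y_0).$$
For any finite partition $\mathcal P'$, it follows that
$$\mathsf H\big(\mathcal P'(X),\dots,\mathcal P'(f^{k-1}X)\big)\le\mathsf I_t+(k-1)\,\mathsf I(X;Y_1|Y_0)+k\,\mathsf H(\mathcal P'(X)|Y_0).$$
Divide by $k$, let $k\to\infty$ and then $t\to\infty$, and take the supremum over $\mathcal P'$. This gives $\liminf_t\mathsf I(X;Y_1|Y_0)\ge nh_\mu$. Since $\mathsf H(B|Y_0)\to0$, also
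$$\liminf_{t\to\infty}\mathsf I(X;Y_1\mid Y_0,B)\ge nh_\mu.\tag{7}$$

*Step IV: Only expanded directions supply this information.* By (G1),
$$\mathsf I(X;Y_1\mid Y_0,B)=\int_0^\infty e^{2(t-s)}\operatorname{mmse}\big(X^+\mid Y_0,B,[e^{t-s}X^+]\big)\,ds .$$
Split $X^+$ with the projection $E'_s=1(M_B>e^s)$. Estimate $E'_sX^+$ without using $Y_0$, and estimate the complementary part from $(Y_0,B)$ alone. The integrand is then at most
$$\mathbb E|E'_sR^+_{t-s}|^2+2e^{-2s}\,\mathbb E\big[|(\mathrm{Id}-E'_s)A_BR_t^-|^2+\eta^2|R_t^-|^2\big].$$
We have $\int_0^\infty2e^{-2s}(\mathrm{Id}-E'_s)\,ds=\max(M_B,1)^{-2}$ and $\|\max(M_B,1)^{-1}A_B\|\le1$. The second term thus integrates to at most $2\,\mathbb E|R_t|^2$.

In the first term, $E'_s$ vanishes for large $s$, and $\int_0^\infty E'_s\,ds=\log^+M_B$. Averaging as in Step II and using (7) yields
$$nh_\mu\le\liminf\mathcal Q_\tau(\log^+M_{\mathcal P(\cdot)})+2D.$$
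Let $\eta\to0$. ∎

Take $\delta=e^{-nb}$ with $b>0$, divide by $n$, and let $n\to\infty$. The operators $M_n^{1/n}$ are uniformly bounded and converge to $\Theta$ almost everywhere. Lemma 6(c) gives
$$\liminf\mathcal Q_\tau\big(\log\max(\Theta,e^{-b})\big)\ge0,\qquad\liminf\mathcal Q_\tau(\log^+\Theta)\ge h_\mu.\tag{8}$$
Let $L_b=1(\Theta\le e^{-b})$. Then $\log\max(\Theta,e^{-b})\le\chi_1^+\mathrm{Id}-bL_b$, where $\chi_1^+=0$ if $\Theta=0$. Hence
$$\limsup\mathcal Q_\tau(L_b)\le D\chi_1^+/b.\tag{9}$$

### B.3 Compactness and the Sum Rules

Estimate (9) prevents the posterior from spreading over infinitely many directions. Fix finite-rank orthogonal projections $G_k\uparrow\mathrm{Id}$. Given $(t,X,\xi)$, draw $X'\sim\pi_Z$ and put $w=(X'-X)/\varepsilon$. Write $N=N_\varepsilon(Z)$ and $N^{\mathcal P}=\varepsilon^{-2}\operatorname{Cov}(X\mid Z,\mathcal P(X))$.

**Lemma 8 (Compactness of the posterior).**

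(a) Both $v=R$ and $v=w$ satisfy
$$\lim_{k\to\infty}\limsup_\tau\mathbb E_\tau|(\mathrm{Id}-G_k)v|^2=0,\qquad\lim_{L\to\infty}\limsup_\tau\mathbb E_\tau\big[|v|^21_{|v|>L}\big]=0.$$

(b) $\mathbb E_\tau\operatorname{Tr}|N-N^{\mathcal P}|\to0$. For every field $F$, we have $\mathbb E_\tau\operatorname{Tr}(F(X)N)-\mathcal Q_\tau(F)\to0$.

(c) For every Borel unit vector field $u$, we have $\limsup\mathcal Q_\tau(u\otimes u)\le1$ and
$$\limsup\mathbb E_\tau|Nu(X)-u(X)|\le\big(1-\liminf\mathcal Q_\tau(u\otimes u)\big)^{1/2}.$$

*Proof.* (a) We have
$$|(\mathrm{Id}-G_k)R|\le\|(\mathrm{Id}-G_k)(\mathrm{Id}-L_b(X))\|\,|R|+|L_b(X)R| .$$
The operator norm tends to zero pointwise as $k\to\infty$, because $\mathrm{Id}-L_b$ has finite rank. Lemma 6(c) and (9) give the first limit for $R$.

Next, $G_kR=\mathbb E[G_k\xi|Z]-G_k\xi$ is bounded in $L^4$ for each $k$. Together with the first limit, this gives the second. Finally, $w$ is a difference of two variables that each have the law of $R$.

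(b) Let $\beta=\pi_Z(\mathcal P(X))$. By Lemma 6(b), $\beta\to1$ in probability. The law of total covariance gives $N\ge\beta N^{\mathcal P}$, so
$$\mathbb E_\tau\operatorname{Tr}|N-N^{\mathcal P}|\le\mathbb E_\tau|R|^2-\mathbb E_\tau|R^{\mathcal P}|^2+2\,\mathbb E_\tau\big[(1-\beta)|R^{\mathcal P}|^2\big].$$
This tends to zero by (a) and Lemma 6(b).

If $F$ is constant on the cells of $\mathcal P$, then $\mathbb E_\tau\operatorname{Tr}(FN^{\mathcal P})=\mathbb E_\tau\langle FR^{\mathcal P},R^{\mathcal P}\rangle$. This proves the second claim for simple fields. In particular, the bound in Lemma 6(c) also holds for $\mathbb E_\tau\operatorname{Tr}(FN)$, and the general case follows by $L^1$ approximation.

(c) Suppose first that $u$ is constant on the cells of $\mathcal P$. Integrating (G4) on each cell gives
$$\mathbb E_\tau|N^{\mathcal P}u-u|^2=1-\mathbb E_\tau\langle N^{\mathcal P}u,u\rangle+O(1/\tau).$$
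Both claims follow from (b). They extend to all $u$ by $L^1$ approximation with simple unit fields, using (b) and Lemma 6(c). ∎

*Proof of Theorem 1.* (a) Define the Taylor remainder
$$r(w)=\varepsilon^{-1}\big(S(X+\varepsilon w)-S(X)\big)-J_S(X)w .$$
By compactness of $\mathcal A$, we have $|r(w)|\le\omega(\varepsilon|w|)|w|$ for a bounded function $\omega$ with $\omega(0+)=0$. Lemma 8(a) gives $\mathbb E_\tau|r(w)|^2\to0$. For any input $z$, let $\rho$ be the law of $(v-X)/\varepsilon$ under $v\sim\pi_z$. Then
$$\|J_{T_\varepsilon}(z)-J_S(X)N_\varepsilon(z)\|=\|\operatorname{Cov}_\rho(r(w),w)\|\le\Big(\int|r|^2d\rho\int|w|^2d\rho\Big)^{1/2}.\tag{10}$$
Take $z=Z$ and apply the Cauchy–Schwarz inequality.

(b) By Lemma 8(b), $g_j(\tau)=\mathcal Q_\tau(P_j)+o(1)$. Applying Lemma 8(c) to a measurable orthonormal frame of the range of $P_j$ gives $\limsup g_j(\tau)\le d_j$. Gain spectra exist by a diagonal argument. By Lemma 6(a), (8) and (9), every gain spectrum satisfies
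$$D-\frac{D\chi_1^+}{b}\le\sum_{\chi_j>-b}g_j\le D,\qquad\sum_{\chi_j>-b}g_j\chi_j\ge0,\qquad\sum_jg_j\chi_j^+\ge h_\mu .$$
Let $b\to\infty$. ∎

### B.4 Removing the Noise

Let $\nu$ be the law of $(v-X)/\varepsilon$ under $v\sim\mu$. At the input $X+\varepsilon y$, the rescaled posterior is
$$\rho_y(dw)\propto e^{\langle y,w\rangle-|w|^2/2}\,\nu(dw),\qquad N_\varepsilon(X+\varepsilon y)=\operatorname{Cov}(\rho_y).$$
Training corresponds to $y=\xi$, and the rollout to bounded $y\in\mathcal H$.

**Lemma 9 (Noise removal).** Let $Y=Y(t,X)\in\mathcal H$ satisfy $|Y|=O_P(1)$.

(a) $\int|w|^2d\rho_Y=O_P(1)$ and $\int|r|^2d\rho_Y=o_P(1)$.

(b) Let $F$ be a field and $c$ a scalar. If $(N-c\,\mathrm{Id})F(X)=o_P(1)$, then $(N_\varepsilon(X+\varepsilon Y)-c\,\mathrm{Id})F(X)=o_P(1)$.

*Proof.* For an operator $0\le C\le\mathrm{Id}$, put $\sigma_C(dw)=e^{\langle\xi,Cw\rangle}\rho_Y(dw)$. Thus $\sigma_0=\rho_Y$, and $\sigma_C$ normalizes to $\rho_{Y+C\xi}$.

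*Step I: Domination.* We claim that for every $\alpha>0$ there is $M_\alpha<\infty$ such that, for all large $\tau$, all $C$ and all measurable $\psi(t,X,w)\ge0$,
$$\mathbb P_\tau\Big(\int\psi\,d\sigma_C>M_\alpha\,\mathbb E_\tau\!\int\psi\,d\rho_\xi\Big)\le\alpha .\tag{11}$$
For any set $\mathcal E$ depending on $(t,X)$, the Cameron–Martin theorem and Cauchy–Schwarz give
$$\mathbb P_\tau(Y+\xi\in\mathcal E)\le\mathbb P_\tau(|Y|>L)+e^{L^2/2}\,\mathbb P_\tau(\xi\in\mathcal E)^{1/2}.\tag{12}$$
Together with Markov's inequality, this proves (11) with $\rho_{Y+\xi}$ in place of $\sigma_C$.

Taking $\psi=|w|^2$, we see that for large $L$, with high probability, $\sigma_{\mathrm{Id}}(\mathcal H)\le2\sigma_{\mathrm{Id}}(|w|\le L)$. The right side has mean at most $2e^{L^2/2}$. Hence $\sigma_{\mathrm{Id}}(\mathcal H)=O_P(1)$, which proves (11) for $C=\mathrm{Id}$.

For general $C$, let $\xi'$ be an independent copy of $\xi$. Both $\xi^\pm=C\xi\pm(\mathrm{Id}-C^2)^{1/2}\xi'$ have the law of $\xi$, and convexity gives
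$$e^{\langle\xi,Cw\rangle}\le\tfrac12\big(e^{\langle\xi^+,w\rangle}+e^{\langle\xi^-,w\rangle}\big).$$
This proves (11). Part (a) follows from the case $C=0$.

*Step II: Almost all of the noise can be restored.* Let $C_k=k^{-1}G_k+(\mathrm{Id}-G_k)$. We claim that
$$\int(1+|w|^2)\,d|\sigma_{C_k}-\rho_Y|\to0\tag{13}$$
in probability, as first $\tau\to\infty$ and then $k\to\infty$.

By (11) and Lemma 8(a), the contribution of $\{|w|>L\}$ is small for large $L$, uniformly in $k$. Given $(t,X)$, the contribution of $\{|w|\le L\}$ has mean at most $c_L\int|C_kw|\,d\rho_Y$, where $c_L$ depends only on $L$. By Lemma 8(a), $\lim_k\limsup_\tau\mathbb E_\tau\int|C_kw|\,d\rho_\xi=0$. Applying (11) with $C=0$ completes the proof of (13).

By (13) and (a), $\operatorname{Cov}(\rho_{Y+C_k\xi})-\operatorname{Cov}(\rho_Y)\to0$ in the same iterated sense.

*Step III: Change of measure.* For fixed $k$, the law of $C_k\xi$ has density at most $k^{\operatorname{rank}G_k}$ with respect to the law of $\xi$. By (12) and the hypothesis,
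$$\big(\operatorname{Cov}(\rho_{Y+C_k\xi})-c\,\mathrm{Id}\big)F(X)=o_P(1).$$
Step II now gives (b). ∎

*Proof of Theorem 2.* We first prove the $L^1$ statements. Suppose $g_j(\tau)\to d_j$. Then every vector $u$ of a measurable orthonormal frame of the range of $P_j$ has $\mathcal Q_\tau(u\otimes u)\to1$, so Lemma 8(c) gives (a).

Under the hypothesis of (b), the projection $F=\mathrm{Id}-\bar P_j$ satisfies $\mathbb E_\tau\operatorname{Tr}(FN)\to0$. The claim follows from $\|NF\|^2\le\operatorname{Tr}N\cdot\operatorname{Tr}(FN)$ and Cauchy–Schwarz.

Now write $\widehat Z_k=X_k+\varepsilon Y_k$, so that $Y_0=0$. Since $S$ is a measure-preserving bijection, $Y_k$ is a function of $(t,X_k)$, and $(t,X_k)$ has the law of $(t,X)$. Rescaling around $X_k$, formula (1) gives
$$|Y_{k+1}|\le\operatorname{Lip}(S|_{\mathcal A})\int|w|\,d\rho_{Y_k}.$$
By induction and Lemma 9(a), both $|Y_k|$ and $\|N_k\|$ are $O_P(1)$. Lemma 9(a) and (10) give $J_{T_\varepsilon}(\widehat Z_k)=J_S(X_k)N_k+o_P(1)$, and the chain rule yields the product formula. Lemma 9(b) transfers (a) and (b) to $N_k$. ∎

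*Proof of Corollary 3.* By (2) and $g_j\le d_j$, every gain spectrum has $g_j=d_j$ whenever $\chi_j>0$. Hence $g_j(\tau)\to d_j$ for those $j$. Apply Theorem 2(a) to each factor, using the equivariance of the range of $P^u$. ∎

### B.5 The Learned Spectrum

*Proof of Theorem 4.* Among sequences with $0\le g_j\le d_j$ and $\sum g_j=D$, the sum $\sum g_j\chi_j$ has the unique maximizer $w_j(D)$. By (2),
$$0\le\sum_jg_j\chi_j\le\sum_jw_j(D)\chi_j .$$
If $D=D_{\rm KY}$, then either the right side vanishes or $D=\sum d_j$. In both cases $g_j=w_j(D)$ for every gain spectrum. The converse follows by summing over $j$.

(a) By Theorem 2, $N_k$ is asymptotically the identity on the range of $P_\bullet$ and zero on the kernel of $P_\bullet+P_\circ$. Since $N_k$ is self-adjoint and $P_\circ$ has rank one, (a) holds with $\zeta_k=\operatorname{Tr}(P_\circ N_k)$. At the noisy input, with $\zeta=\operatorname{Tr}(P_\circ N)$, the same argument and Theorem 1(a) give
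$$\mathbb E_\tau\|J_{T_\varepsilon}(Z)-J_S(X)(P_\bullet+\zeta P_\circ)\|\to0,\qquad\mathbb E_\tau|\operatorname{Tr}N-p-\zeta|\to0.\tag{14}$$

(b) Fix any ultrafilter along which $\tau\to\infty$, and put $\vartheta(B)=\lim\mathcal Q_\tau(1_B\mathrm{Id})$. By Lemma 6, $\vartheta$ is finitely additive, satisfies $\vartheta\le d_{\mathcal A}\mu$, and has total mass $D$. It is therefore a measure.

Monotonicity of the mmse gives $\mathbb E|R_t|^2\le e^2(\mathsf I_t-\mathsf I_{t-1})=o(t)$. Applying (4) to $S$ under $\mu(\cdot|S^{-1}B)$ then gives $\mathsf I_t^B\le\mathsf I_t^{S^{-1}B}+o(t)$ whenever $\mu(B)>0$. By Lemma 6(c), $\vartheta(B)\le\vartheta(S^{-1}B)$. The same holds for $B^c$, so $\vartheta$ is invariant, and ergodicity forces $\vartheta=D\mu$.

The ultrafilter was arbitrary. By Lemma 8(b) and (14), $\mathbb E_\tau[1_B(X)\zeta]\to\gamma\mu(B)$ for every $B$. Approximating $1_BJ_SP_\circ$ by simple fields now gives the formula for $\bar J$.

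The cocycle $\bar J$ maps $\mathcal H$ into $V_r$ and equals $J_S$ on $V_{r-1}$. On $V_r/V_{r-1}$ it induces $\gamma$ times the map induced by $J_S$. The exponents of a block-triangular cocycle are those of its diagonal blocks, which gives (3).

(c) Taking $n=1$ gives $\widehat\Lambda_q\le\mathbb E\log\|\wedge^qJ_{T_\varepsilon}(Z)\|$. Let $\Delta(x)=|\det(J_S(x)|_{V_r(x)})|$, so that $\int\log\Delta\,d\mu=\lambda_1+\dots+\lambda_{p+1}$. By (14),
$$\|\wedge^{p+1}J_{T_\varepsilon}(Z)\|=\zeta\Delta(X)+o_P(1),\qquad\|\wedge^{p+2}J_{T_\varepsilon}(Z)\|=o_P(1).$$
Fix $\eta>0$. Since $\|J_{T_\varepsilon}(Z)\|$ and $\zeta$ are bounded in $L^1$, the variables $\log(\|\wedge^qJ_{T_\varepsilon}(Z)\|+\eta^2)$ and $\log(\zeta\Delta+\eta^2)$ are uniformly integrable. Using $\zeta\Delta+\eta^2\le(\zeta+\eta)(\Delta+\eta)$ and Jensen's inequality,
$$\limsup\mathbb E_\tau\widehat\Lambda_{p+1}\le\log(\gamma+\eta)+\int\log(\Delta+\eta)\,d\mu,\qquad\limsup\mathbb E_\tau\widehat\Lambda_{p+2}\le\log\eta^2 .$$
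Let $\eta\to0$. ∎

*Proof of Proposition 5.* *Step I: The system.* Let $x_1,y_1,x_2,y_2$ be independent copies of $\sum_{i\ge0}\pm5^{-i}$, with independent fair signs. The two maps
$$(x,y)\mapsto\big(5(x-\operatorname{sgn}x),\ \operatorname{sgn}x\pm y/5\big)$$
are affine near each point of the support, and each is a Bernoulli shift. Let the map with sign $+$ act on $(x_1,y_1)$ and the map with sign $-$ on $(x_2,y_2)$. The product satisfies Assumption 1. Its Jacobian on $y=(y_1,y_2)$ is $\Sigma/5$, where $\Sigma=\operatorname{diag}(1,-1)$.

Encode by leaving $(x_1,x_2)$ unchanged and applying an invertible matrix $L$ to $y$. By independence, the posterior covariance is block diagonal. Put $N_L(t)=e^{2t}\,\mathbb E\operatorname{Cov}(Ly\mid[e^tLy])$. Revealing the first digits of $y$ reduces the expected covariance and rescales the problem by $5$. Hence
$$0\le N_L(t)\le N_L(t+\log5)\le\mathrm{Id}.$$
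It follows that $\bar N_L=\lim\frac1\tau\int_0^\tau N_L(t)\,dt$ exists. By self-similarity, the limit is the same conditionally on any cylinder, and the $x$-block behaves likewise. By Theorem 1(a), Lemma 8(b) and Lemma 6(c), the mean Jacobian is constant, with $y$-block $\frac15L\Sigma L^{-1}\bar N_L$.

*Step II: A resonant encoder.* Fix an integer $\ell$. Put $L_0y=(y_1+y_2,\,5^{-\ell}y_2)$, $L_a=L_0e^{a\Sigma}$ and $a_*=\frac12\log2$. The gradient formula of Palomar and Verdú (2006) gives
$$\tfrac{d}{da}\,\mathsf I(y;[e^tL_ay])=\operatorname{Tr}\big(L_a\Sigma L_a^{-1}N_{L_a}(t)\big).\tag{15}$$
Let $k=\lfloor t/\log5\rfloor\ge\ell$. Below, $C$ is an absolute constant.

The first coordinate of $L_{a_*}y$ is $(2y_1+y_2)/\sqrt2$, and $2y_1+y_2$ has base-$5$ digits in $\{\pm1,\pm3\}$. Two expansions that first differ at place $i$ are at least $5^{-i}/2$ apart. In the first coordinate of $e^tL_{a_*}y$, the $4^k$ cylinders of length $k$ are thus separated by more than $1$. By (G3),
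$$\mathsf I(y;[e^tL_{a_*}y])\ge k\log4-C .$$

In contrast, $e^tL_0y$ is determined up to a bounded error by the first $k-\ell$ digit pairs and the next $\ell$ digit sums. A digit sum has entropy $\frac32\log2$. By (G1),
$$\mathsf I(y;[e^tL_0y])\le k\log4-\tfrac\ell2\log2+C .$$

Integrate (15) over $a\in[0,a_*]$, average over $t$, and use dominated convergence:
$$\int_0^{a_*}\operatorname{Tr}\big(L_a\Sigma L_a^{-1}\bar N_{L_a}\big)\,da\ge\tfrac\ell2\log2-2C .$$
For some $a$, the trace is therefore at least $\ell-2C/a_*$. The $2\times2$ stable block of the corresponding mean Jacobian has spectral radius at least $(\ell-2C/a_*)/10$. Since $\ell$ is arbitrary, the proposition follows. ∎
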